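# On the Number of Linear Pieces of ReLU Networks with One Hidden Layer

Claude

*Autonomous unpublished manuscript*

**Abstract.** A two-layer ReLU network on $[0,1]^n$ computes a piecewise linear function whose pieces are cut out by hyperplanes. We determine how many pieces are needed for approximation when neither the width nor the weights are restricted. For the unit ball of $C^s$ with $0<s<2n$, and error $\varepsilon$ in any $L^p$ norm, the exact order is $\varepsilon^{-n^2/s}$. Thus $C^1$ functions need $\varepsilon^{-n^2}$ pieces, whereas $\varepsilon^{-n}$ suffice for finite elements or deep networks. For $s\ge 2n$ the exponent is $n/2$. The lower bound comes from showing that, for a random target, an accurate network of polynomial size has many knots in every open set of hyperplanes crossing the cube. We also prove that, for every Sobolev ball of integer order that embeds compactly in $L^p$ with $1<p<\infty$, the exponent for pieces is exactly $n$ times the exponent for units.

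**Keywords:** One hidden layer, ReLU network, function approximation, linear regions, hyperplane arrangement.

## 1 Introduction

The size of a ReLU network can be measured by its number $\Theta$ of units or by the number $\zeta$ of linear pieces of its output. With one hidden layer and $n$ inputs, the two numbers are only loosely related. Parallel hyperplanes give $\zeta=\Theta+1$, while hyperplanes in general position can give $\zeta$ of order $\Theta^n$. Knowing how many units an approximation needs therefore does not tell us how many pieces it needs.

The main theorem of Huang (2024, theorem 10) concerns both numbers. It asserts that every $C^1$ function on $U=[0,1]^n$ can be approximated in $L^2$ by a two-layer network, with $n\zeta^{1/n}+1$ units when the accuracy $\varepsilon$ calls for $\zeta$ pieces. It does not say how $\zeta$ depends on $\varepsilon$. Its relation between $\Theta$ and $\zeta$ is computed for an axis-parallel grid, and such grids are in fact not universal (see the example in section 2.1).

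We prove a sharp quantitative form of that statement, optimized over all two-layer networks. For the unit ball of $C^s$ with $0<s<2n$, the least number of pieces and the least number of units satisfy
$$\zeta\asymp\varepsilon^{-n^2/s},\qquad \Theta\asymp\zeta^{1/n}.$$
The main contribution is the lower bound on $\zeta$. Extra units, large weights, and parallel or concurrent hyperplanes can save at most a constant factor.

### 1.1 Related Work

Most quantitative results concern units. Petrushev (1998) obtained the $L^2$ rate $\Theta^{-s/n}$ for $s\le(n+3)/2$. Yang and Zhou (2023) and Mao, Siegel and Xu (2024) obtained uniform versions in that range, using results of Siegel (2023). Siegel and Xu (2022) proved higher rates for spectral Barron classes. The lower bound recorded by Mao, Siegel and Xu for unrestricted weights is $(\Theta\log\Theta)^{-s/n}$. Liu, Mao and Xu (2026) relate approximation and coefficient stability to the placement of the hyperplanes, in terms of fill and separation distances. Our estimates assume no separation.

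The maximal number of pieces of a given architecture is well studied (Zaslavsky, 1975; Montúfar et al., 2014), and counting pieces is a standard route to lower bounds on network size (Yarotsky, 2017). For $C^1$ functions, the results above place the necessary number of pieces between $\varepsilon^{-n}$, up to a logarithm, and $\varepsilon^{-n^2}$. We know of no earlier result that decides between these exponents. The smaller order is attained by interpolation on a uniform triangulation, and hence by deep ReLU networks (Arora et al., 2018).

Borrowed techniques are credited where they are used.

### 1.2 Road Map of the Paper

**Section 2** defines the quantities to be estimated. **Section 3** bounds smooth averages of the output weights by the size of the output (theorem 1). **Section 4** uses this to force many knots into every open set of hyperplanes (theorem 2). **Section 5** shows that knots so distributed produce the largest possible order of regions (theorem 3).

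**Section 6** constructs networks that attain the bounds. **Section 7** proves the main result (theorem 4) and the relation between pieces and units for Sobolev classes (theorem 5). **Section 8** lists the main conclusions, and **section 9** states what remains open.

## 2 Knots and Linear Pieces

Unless stated otherwise, $n\ge2$ and $\|\cdot\|_p$ is the norm of $L^p(U)$. Positive constants $c,C$ may change from line to line. They may depend on fixed data such as $n,s,p$, but never on the accuracy $\varepsilon$, the scale $\lambda$ or the network. We write $B(x,\rho)$ for a closed ball and $\hat u(\xi)=\int u(x)e^{-\mathrm i\xi\cdot x}dx$. The spectrum of $u$ is the support of $\hat u$.

### 2.1 Preliminaries

Write $l(\omega,b)=\{x:\omega\cdot x=b\}$ for $(\omega,b)\in S^{n-1}\times\mathbb R$. This two-to-one parametrization makes the hyperplanes an $n$-dimensional manifold. A function of hyperplanes is an even function of $(\omega,b)$, and its $C^r$ norm is taken on $S^{n-1}\times\mathbb R$.

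**Definition 1 (Window).** Let $\mathcal A$ be the open set of hyperplanes that meet the interior $U^\circ$. A *window* is a nonempty open subset of $\mathcal A$.

A *network* with $\Theta$ units is a function $g(x)=\sum_{i=1}^\Theta a_i\sigma(w_i\cdot x+b_i)$, where $\sigma(t)=\max\{0,t\}$. Using $2\sigma(t)=t+|t|$ and merging equal hyperplanes, we obtain on $U$
$$g(x)=\text{affine function}+\sum_{i=1}^N c_i\operatorname{dist}(x,l_i),\tag{2.1}$$
with distinct $l_i\in\mathcal A$, $c_i\ne0$ and $N\le\Theta$. Conversely, $N+2$ units realize any function of this form.

**Definition 2 (Knots and linear pieces).** The $l_i$ in (2.1) are the *knots* of $g$. Its *linear pieces* are the connected components of $U^\circ\setminus\bigcup_i l_i$. Their number is $\zeta(g)$.

The function $g$ is not affine near any point of a knot. Hence the pieces are the maximal connected open subsets of $U^\circ$ on which $g$ is affine, and they depend only on the function. Each knot splits at least one region, so the classical bound for arrangements gives
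$$N+1\le\zeta(g)\le\sum_{j=0}^n\binom Nj\le(\Theta+1)^n.\tag{2.2}$$

**Definition 3 (Pieces and units required).** For a class $\mathcal F$ of functions, put
$$\zeta_p(\mathcal F,\varepsilon)=\sup_{f\in\mathcal F}\ \min\{\zeta(g):g\text{ a network},\ \|f-g\|_p\le\varepsilon\}.$$
Define $\Theta_p(\mathcal F,\varepsilon)$ in the same way with the number of units. Let $\mathcal F_s$ be the unit ball of $C^s(U)$, which is the Hölder space when $s$ is not an integer.

**Example.** The networks in theorem 10 of Huang (2024) have knots $x_i=j/M$, so they have the form $\sum_i g_i(x_i)$. The function $(x_1-\frac12)(x_2-\frac12)$ is orthogonal to all such sums and has $L^2$ norm $1/12$. No refinement of the grid approximates it. We use no result of that paper.

The following elementary bound is of a classical kind.

**Proposition 1.** *Every network satisfies $\||x|^2-g\|_1\ge c\,\zeta(g)^{-2/n}$.*

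*Proof.* Each piece $R$ is convex. By John's theorem its closure contains an ellipsoid $x_0+TB(0,1)$ of volume at least $n^{-n}|R|$. In the variable $y$ given by $x=x_0+Ty$, the error is a polynomial with quadratic part $|Ty|^2$. All norms on quadratic polynomials are equivalent, so the $L^1$ error on $R$ is at least $c|\det T|\,\|T\|^2\ge c|R|^{1+2/n}$. Sum over the pieces and apply Jensen's inequality. ∎

### 2.2 The Radon Transform

Let $\mathcal Ru(l)=\int_lu$. Its connection with ReLU networks was developed by Ongie et al. (2020). The Laplacian of $\operatorname{dist}(\cdot,l)$ is twice the surface measure on $l$. Therefore
$$\int g\,\Delta u=2\sum_ic_i\,\mathcal Ru(l_i),\qquad u\in C_c^\infty(U^\circ).\tag{2.3}$$
Put $[u]=\max_{|\alpha|\le n+3}\sup_x(1+|x|)^{2n+3}|\partial^\alpha u(x)|$. For smooth $u$ with $[u]<\infty$, the Fourier slice theorem and differentiation under the integral give
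$$\mathcal Ru(\omega,b)=\frac1{2\pi}\int_{\mathbb R}\hat u(\tau\omega)e^{\mathrm i\tau b}\,d\tau,\qquad \|\mathcal Ru\|_{C^{n+3}}\le C[u].\tag{2.4}$$

## 3 Control of Output Weights

The coefficients $c_i$ cannot be bounded in terms of $\|g\|_1$, because nearby knots may almost cancel. This section shows that their smooth averages can be bounded, with a loss that is polynomial in $N$.

### 3.1 Exponential Sums

**Lemma 1.** *Let $P(t)=\sum_{j=1}^N\gamma_je^{\mathrm i\kappa_jt}$ with real $\kappa_j$. For every $R>0$,*
$$\int_{|t|\le R}|P|\le\int_{R\le|t|\le5NR}|P|.$$

*Proof.* We first prove a Nikolskii inequality of the type given by Borwein and Erdélyi (2006). The span of the exponentials is translation invariant and has dimension at most $N$. Give it the norm of $L^1[0,h]$ and take an Auerbach basis $(e_j)$, so that the basis vectors and the coordinate functionals have norm one.

Some $t_0\in[0,h]$ satisfies $\sum_j|e_j(t_0)|\le N/h$. Hence $|Q(t_0)|\le(N/h)\int_0^h|Q|$ for every $Q$ in the span. Translating gives
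$$|P(t)|\le\frac Nh\int_{t-h}^{t+h}|P|.$$
With $h=4NR$ this yields $\int_{|t|\le R}|P|\le\frac12\int_{|t|\le5NR}|P|$, which is the claim. ∎

### 3.2 Smooth Averages of the Weights

**Theorem 1 (Control of output weights).** *Let $K\subset\mathcal A$ be compact. For every network (2.1) and every smooth $\Phi$ supported in $K$,*
$$\Big|\sum_{i=1}^Nc_i\Phi(l_i)\Big|\le C_KN^{2n+6}\|g\|_1\|\Phi\|_{C^{n+3}}.$$

*Proof.* By a partition of unity, we may assume that $\Phi$ is supported in a small neighborhood $V$ of a fixed hyperplane of $\mathcal A$. Choose orthonormal coordinates $(y,z)\in\mathbb R^{n-1}\times\mathbb R$ in which this hyperplane is $z=0$ and $\{|y|\le2\rho,\ |z|\le2\rho\}\subset U$ for some $0<\rho<1$. Take for $V$ the graphs $z=a\cdot y+b$ with $|a|<1/4$ and $|b|<\rho/2$. Assume $N\ge1$.

**Step 1: a cylinder with knot-free ends.** Let $\delta=c/N<\rho/2$ with $c$ small. There is a point $(y_0,z_0)$ with $|y_0|<\rho$ and $\rho<z_0<3\rho/2$ such that both $(y_0,\pm z_0)$ are farther than $2\delta$ from every knot. Indeed, each knot excludes a set of volume $O(\delta)$.

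Let $Y=B(y_0,\delta)$. No knot meets $\{y\in Y,\ z_0\le|z|\le z_0+\delta\}$. The cylinder $Y\times[-z_0,z_0]$ is the convex hull of its two ends, so any knot that meets it separates them. Such a knot is a graph $z=a_i\cdot y+b_i$ with $|a_i\cdot y+b_i|<z_0$ on all of $Y$.

Let $I$ index these knots. They include every knot in $V$. Put
$$E(\xi)=\sum_{i\in I}\frac{2c_i}{\sqrt{1+|a_i|^2}}\,e^{\mathrm i\xi\cdot(a_i,b_i)},\qquad\xi\in\mathbb R^n.$$

**Step 2: a bound on a double cone.** Take a smooth $w$ equal to $1$ on $[-z_0,z_0]$ and supported in $|z|<z_0+\delta$, with $|w^{(k)}|\le C\delta^{-k}$ for $k\le2$. Two integrations by parts give, for $y\in Y$,
$$E(\tau y,\tau)=\int g(y,z)\,\partial_z^2\big(w(z)e^{\mathrm i\tau z}\big)\,dz.$$
Let $\Gamma_T=\{(\tau y,\tau):y\in Y,\ |\tau|\le T\}$. The Jacobian of this parametrization is $|\tau|^{n-1}$, so for $T\ge1$,
$$\int_{\Gamma_T}|E|\le CN^2T^{n+2}\|g\|_1.\tag{3.1}$$

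**Step 3: a bound on balls.** Let $X\ge1$ and $R=2X/\delta$. Use the coordinates $\xi=(\eta+ty_0,t)$, which have Jacobian one. The ball $|\xi|\le X$ lies in $\{|\eta|\le2X,\ |t|\le R\}$. The set $\{|\eta|\le2X,\ R\le|t|\le5NR\}$ lies in $\Gamma_{5NR}$.

For fixed $\eta$, $E$ is an exponential sum in $t$ with at most $N$ terms. Lemma 1 and (3.1) therefore give
$$\int_{|\xi|\le X}|E|\le CN^{2n+6}X^{n+2}\|g\|_1.\tag{3.2}$$

Finally, let $\Psi(a,b)=\frac12\sqrt{1+|a|^2}\,\Phi(\{z=a\cdot y+b\})$. Fourier inversion gives $\sum_ic_i\Phi(l_i)=(2\pi)^{-n}\int\hat\Psi E$. Moreover, $|\hat\Psi(\xi)|\le C\|\Phi\|_{C^{n+3}}(1+|\xi|)^{-n-3}$. Summing (3.2) over dyadic shells completes the proof. ∎

## 4 Distribution of Knots

This section shows that a shortage of knots in one window cannot be compensated by polynomially many knots elsewhere.

### 4.1 Counting Sign Vectors

Counting sign vectors is a standard method in ridge approximation (Maiorov, 1999). The next proof combines it with two other known ideas. One is the rank argument for entrywise powers of a matrix (Alon, 2009). The other is the saving from permutations of units, used for covering numbers by Shen (2024) and Deng, Shen and Xiong (2026).

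**Lemma 2.** *For every $A\ge1$ there is $\kappa=\kappa(n,A)>0$ with the following property. Let $P=(P_1,\dots,P_D)$ consist of real trigonometric polynomials in $n$ variables with frequencies in $[-L,L]^n$, where $1\le L^n\le AD$. For $v\in\mathbb R^D$ and $m\le\kappa D$, put*
$$S=\Big\{v+\sum_{i=1}^ma_iP(\theta_i):a_i\in\mathbb R,\ \theta_i\in\mathbb R^n\Big\}.$$
*A uniformly random $e\in\{\pm1\}^D$ lies within $\ell^1$ distance $D/16$ of a point of $S$ with probability at most $2e^{-D/64}$.*

*Proof.* Let $W$ be the space of functions $Q(v+\sum_ia_iP(\theta_i))$, where $Q$ is a polynomial of degree at most $D$. Each such function is symmetric in the pairs $(a_i,\theta_i)$. It is also a combination of monomials $\prod_ia_i^{d_i}e^{\mathrm ik_i\cdot\theta_i}$ with $\sum_id_i\le D$ and $|k_i|_\infty\le d_iL$.

So $\dim W$ is at most the number of permutation orbits of these monomials. After the pairs $(0,0)$ are discarded, an orbit is a multiset of at most $m$ pairs $(d,k)$ with $d\ge1$, $|k|_\infty\le dL$ and $\sum d\le D$. For $0<u\le1/2$ and $0<z<1$, the generating function of multisets gives
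$$\dim W\le u^{-m}z^{-D}\prod_{d\ge1}(1-uz^d)^{-(2dL+1)^n}.$$
Consequently,
$$\frac{\log\dim W}{D}\le\log\frac1z+2\cdot3^nA\,u\sum_{d\ge1}d^nz^d+\kappa\log\frac1u.$$
Choose $z$, then $u$, then $\kappa$, so that each term is at most $1/200$. Then $\dim W\le e^{D/64}$.

Let $\mathcal E$ be the set of sign vectors in the statement. Let $\mathcal C\subset\mathcal E$ be maximal subject to $|e\cdot e'|\le D/4$ for distinct members. For $e\in\mathcal C$ choose $y_e\in S$ with $\|y_e-e\|_{\ell^1}\le D/16$. Then
$$y_e\cdot e\ge\frac{15D}{16},\qquad|y_e\cdot e'|\le\frac{5D}{16}\quad(e'\in\mathcal C,\ e'\ne e).$$
Since $|\mathcal C|\le2^D<3^D$, the matrix $\big((y_e\cdot e')^D\big)_{e,e'\in\mathcal C}$ is strictly diagonally dominant. Thus the polynomials $y\mapsto(y\cdot e')^D$ are linearly independent on $S$, and $|\mathcal C|\le\dim W$.

By maximality, each $e\in\mathcal E$ has $|e\cdot e'|>D/4$ for some $e'\in\mathcal C$. Hoeffding's inequality now gives $2^{-D}|\mathcal E|\le2e^{-D/32}|\mathcal C|\le2e^{-D/64}$. ∎

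### 4.2 Knots in a Window

For independent uniform signs $e_k$ and $\lambda\ge1$, define
$$F_\lambda(x)=\sum_{k\in\mathbb Z^n}e_k\psi(\lambda x-k),\qquad\psi(x)=e^{-|x|^2}.$$
This function is bounded on $\mathbb R^n$, and $\|F_\lambda\|_{C^s}\le C_s\lambda^s$, uniformly in the signs.

**Theorem 2 (Knots in every window).** *Let $V$ be a window and $A\ge1$. There is $c>0$ such that, for all large $\lambda$ and every fixed $f_0$ with $\|f_0\|_1\le\lambda^A$, the following holds with probability at least $1-e^{-c\lambda^n}$. Every network $g$ that has at most $\lambda^A$ knots and satisfies $\|f_0+F_\lambda-g\|_1\le c$ has at least $c\lambda^n$ knots in $V$.*

*Proof.* Shrink $V$ to a coordinate patch $\theta\mapsto l(\omega(\theta),b(\theta))$, with $\theta$ in an open subset of $(-\pi,\pi)^n$. Choose a hyperplane of $V$, with unit normal $\omega_0$, and a point $x_0\in U^\circ$ on it. Take $\rho>0$ so small that $B(x_0,2\rho)\subset U^\circ$ and
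$$Q=\{l(\omega,b):|\omega-\omega_0|\le\rho,\ |b-\omega\cdot x_0|\le\rho\}\subset V.$$
Let $J=\{j\in\mathbb Z^n:|j/\lambda-x_0|\le\rho/2\}$ and $D=|J|\asymp\lambda^n$. Call a quantity *negligible* if it is $O(\lambda^{-M})$ for every $M$, uniformly in $j\in J$ and in the signs.

**Step 1: functionals that read the signs.** Multiply $\prod_i\sin(\pi x_i)/(\pi x_i)$ by a real Schwartz function with compact spectrum and value $1$ at the origin. Multiply the result by $\cos(R\omega_0\cdot x)$ with $R$ fixed and large. This gives a real Schwartz function $\beta$ with $\beta(0)=1$ that vanishes at all other points of $\mathbb Z^n$. Its spectrum is compact, omits the origin, and has directions within $\rho$ of $\pm\omega_0$.

Define a real Schwartz function $\varphi$ by $\hat\varphi=-\hat\beta/(|\xi|^2\hat\psi)$, so that $\psi*\Delta\varphi=\beta$. Let $w$ be smooth, equal to $1$ on $B(x_0,\rho)$ and supported in $B(x_0,2\rho)$. Put
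$$\varphi_j(x)=\lambda^{n-2}\varphi(\lambda x-j),\qquad L_j(u)=\int u\,\Delta(w\varphi_j).$$
Every Schwartz seminorm of $(1-w)\varphi_j$ is negligible. Also $\int F_\lambda\Delta\varphi_j=\sum_ke_k\beta(k-j)=e_j$, and $\sum_j|\Delta(w\varphi_j)|\le C\lambda^n$ pointwise. Hence
$$L_j(F_\lambda)=e_j+\text{negligible},\qquad\sum_{j\in J}|L_j(u)|\le C\lambda^n\|u\|_1.\tag{4.1}$$

**Step 2: their action on one knot.** By (2.4),
$$\mathcal R\varphi_j(\omega,b)=\frac1{2\pi\lambda}\int\hat\varphi(\tau\omega)\,e^{\mathrm i\lambda\tau(b-\omega\cdot j/\lambda)}\,d\tau,\tag{4.2}$$
where $\tau$ ranges over a fixed bounded set. Outside $Q$, either the integrand vanishes locally or $|b-\omega\cdot j/\lambda|\ge\rho/2$. Choose $\chi\in C_c^\infty(V)$ equal to $1$ near $Q$. Integration by parts in $\tau$ shows that $(1-\chi)\mathcal R\varphi_j$ is negligible in $C^{n+3}$.

Expand $\chi\mathcal R\varphi_j$ in a Fourier series in $\theta$. By (4.2), its coefficient at $k\in\mathbb Z^n$ is an oscillatory integral with phase
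$$\lambda\tau\big(b(\theta)-\omega(\theta)\cdot j/\lambda\big)-k\cdot\theta.$$
Suppose $|k|_\infty>C_0\lambda$, with $C_0$ fixed and large. Then the $\theta$-gradient of the phase has size at least $|k|/2$ on the support of $\chi$, and all its $\theta$-derivatives are $O(|k|)$. Integration by parts in $\theta$ bounds the coefficient by $C_M|k|^{-M}$ for every $M$.

Thus the real partial sum $P_j$ over $|k|_\infty\le C_0\lambda$ differs negligibly from $\chi\mathcal R\varphi_j$ in $C^{n+3}$. Take $\chi_1\in C_c^\infty(V)$ equal to $1$ on the support of $\chi$. Applying (2.4) also to $(1-w)\varphi_j$, we conclude that
$$\|\mathcal R(w\varphi_j)-\chi_1P_j\|_{C^{n+3}}\ \text{ is negligible}.\tag{4.3}$$
The function in (4.3) is supported in a fixed compact subset of $\mathcal A$.

**Step 3: discarding the other knots.** A network as in the statement has $N\le\lambda^A$ and $\|g\|_1\le C\lambda^A$. By (2.3), (4.3) and theorem 1,
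$$L_j(g)=\sum_{l_i\in V}2c_i\chi_1(l_i)P_j(\theta_i)+\text{negligible},$$
uniformly in $g$, where $\theta_i$ is the coordinate of $l_i$. Put $v_j=-L_j(f_0)$. Then (4.1) gives
$$\sum_{j\in J}\Big|e_j-v_j-\sum_{l_i\in V}2c_i\chi_1(l_i)P_j(\theta_i)\Big|\le Cc\lambda^n+o(1)\le\frac D{16}$$
for small $c$ and large $\lambda$.

Neither $v$ nor the $P_j$ depend on the signs. Take $\kappa$ from lemma 2 with $L=C_0\lambda$, and decrease $c$ so that $c\lambda^n\le\kappa D$. If some such $g$ has fewer than $c\lambda^n$ knots in $V$, then $(e_j)_{j\in J}$ lies in the exceptional set of that lemma with $m=\lfloor\kappa D\rfloor$. This has probability at most $2e^{-D/64}$. ∎

## 5 From Knots to Regions

Hyperplanes with very different normals can still form few regions, for example when they all pass through one point. We show that a fixed finite list of windows rules out all such degeneracies.

### 5.1 Lines through a Point

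The theorem of Szemerédi and Trotter (1983) states that, for $M$ points in the plane and $k\ge2$, at most $C(M^2/k^3+M/k)$ lines contain $k$ or more of them. By generic projection it holds in real projective space of any dimension. The next lemma follows the argument of Beck (1983).

**Lemma 3.** *For every $\eta>0$ there is $c>0$ such that the following holds for all large $N$. Let $A,B_1,B_2$ be disjoint sets of $N$ points each in real projective space, and suppose no line meets all three. Then all but at most $\eta N$ points of $A$ are joined to $B_1\cup B_2$ by at least $cN$ distinct lines.*

*Proof.* Call a line *light* if it contains fewer than $k$ of the $3N$ points, *heavy* if it contains more than $\kappa N$, and *medium* otherwise. Summing the Szemerédi–Trotter bound over dyadic ranges shows that at most $C(1/k+\kappa)N^2$ pairs of points lie on medium lines. Fix $k$ and $\kappa$ so that this is at most $\eta N^2/4$. Then at most $\eta N/2$ points of $A$ are joined by medium lines to more than $N/2$ points of $B_1\cup B_2$.

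There are $O_\kappa(1)$ heavy lines. For large $N$, at most $\eta N/2$ points therefore lie on two of them.

Each remaining point of $A$ lies on at most one heavy line, which misses $B_1$ or $B_2$. It is thus joined by light lines to at least $N/2$ points of $B_1\cup B_2$. This takes at least $N/(2k)$ lines. ∎

### 5.2 Number of Regions

**Theorem 3 (Regions forced by windows).** *For every $n\ge1$ there are windows $V_1,\dots,V_m$ and $c>0$ with the following property. A finite set of hyperplanes with at least $N$ members in each $V_i$ divides $U^\circ$ into at least $cN^n$ regions.*

*Proof.* For $n=1$ take $V_1=(0,1)$. For the inductive step, let $V'_1,\dots,V'_{m'}$ be the windows in dimension $n-1$. In each $V'_i$ choose two hyperplanes $h_{i1},h_{i2}$ with disjoint neighborhoods $W_{i1},W_{i2}\subset V'_i$.

The new windows are a neighborhood $V_0$ of $\{x_n=1/2\}$ and neighborhoods $V_{it}$ of $h_{it}\times\mathbb R$, for $t=1,2$. By continuity they can be taken so small that:

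- Every $l\in V_0$ is the graph of an affine function mapping $[0,1]^{n-1}$ into $(0,1)$.
- Any $l\in V_0$ and $l'\in V_{it}$ are transversal, and the projection of $l\cap l'$ to $\mathbb R^{n-1}$ belongs to $W_{it}$.

In particular, $V_0,V_{i1},V_{i2}$ are disjoint.

Bounded $N$ is handled by decreasing $c$, so let $N$ be large. Choose $N$-element subsets $A\subset V_0$ and $B_{it}\subset V_{it}$ of the given set. Regard hyperplanes as points of projective space through the coefficients of their equations. Two hyperplanes $l',l''$ transversal to $l$ have the same intersection with $l$ exactly when $l,l',l''$ are collinear. Hence no line meets all of $A,B_{i1},B_{i2}$.

Apply lemma 3 for each $i$, with $\eta=1/(2m')$. For at least $N/2$ hyperplanes $l\in A$, the projected intersections of $l$ with the members of the $B_{it}$ include at least $cN$ distinct members of every $V'_i$. By induction they divide $l\cap U^\circ$ into at least $c'N^{n-1}$ parts.

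Insert all hyperplanes of the $B_{it}$ first, and then these $l$ one at a time. Each part of $l\cap U^\circ$ splits one existing region, so each insertion adds at least $c'N^{n-1}$ regions. The remaining hyperplanes cannot reduce the count. ∎

## 6 Construction of Approximating Networks

This section is auxiliary. It supplies networks with few units, which have few pieces by (2.2). For $s<(n+3)/2$ its conclusion is due to Yang and Zhou (2023), and we give a proof because larger $s$ is also needed. The sampling step follows the stratified constructions of Bourgain and Lindenstrauss (1988) and Makovoz (1996).

In this section we change variables affinely so that the cube lies in the interior of $B=B(0,1/2)$.

### 6.1 Approximation of Polynomials

We use two known results.

**Ridge expansion** (Petrushev, 1998). Let $G_k$ be the Gegenbauer polynomial of degree $k$ and index $n/2$, orthonormalized for $\|h\|_*^2=\int_{|x|\le1}h(x_1)^2dx$. Let $d_k=\binom{k+n-1}{n-1}$, and let $d\omega$ be the uniform probability measure on $S^{n-1}$. For a polynomial $P$ of degree at most $\lambda$, put $A_k(\omega)=\int_{|x|\le1}P(x)G_k(\omega\cdot x)dx$. Then
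$$P(x)=\sum_{k\le\lambda}d_k\int A_k(\omega)G_k(\omega\cdot x)\,d\omega,\qquad\int_{|x|\le1}P^2=\sum_{k\le\lambda}d_k\int A_k^2\,d\omega.\tag{6.1}$$

**Uniform approximation** (Mao, Siegel and Xu, 2024, corollary 1). Let $t=(n+3)/2$. For $u\in H^t(\mathbb R^n)$ and $N\ge1$, there is a network $g$ with at most $N$ units such that
$$\|u-g\|_{L^\infty(B(0,1))}\le CN^{-t/n}\|u\|_{H^t}.\tag{6.2}$$

**Lemma 4.** *Let $P$ have degree at most $\lambda\in\mathbb N$ and norm at most $1$ in $L^2(B(0,1))$. Let $K\ge1$, $N=K\lambda^n$ and $\nu=K\lambda$. For every $2\le r<\infty$ there is a network $g$ with at most $CN$ units such that*
$$\|P-g\|_{L^r(B)}+\nu^{-1}\|\nabla(P-g)\|_{L^r(B)}\le C_rK^{-2}.$$

*Proof.* Put $h_\omega=\sum_{k\le\lambda}d_kA_k(\omega)G_k$. By (6.1), $P(x)=\int h_\omega(\omega\cdot x)d\omega$ and $\int\|h_\omega\|_*^2d\omega\le d_\lambda$. Both integrands are polynomials in $\omega$ of degree at most $2\lambda$.

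By Carathéodory's theorem, some probability measure on $M\le C\lambda^{n-1}$ points $\omega_i$, with weights $q_i$, integrates all such polynomials exactly. Set $h_i=q_ih_{\omega_i}$. Bernstein's inequality on an interior interval and the Cauchy–Schwarz inequality give
$$P(x)=\sum_{i=1}^Mh_i(\omega_i\cdot x),\qquad\sum_i\int_{-1/2}^{1/2}|h_i''|\le C\lambda^2\sum_i\|h_i\|_*\le C\lambda^{(n+3)/2}.$$
On $[-1/2,1/2]$, $h_i(z)$ is an affine function plus $\int_{-1/2}^{1/2}\sigma(z-b)h_i''(b)db$.

Treat the positive and negative parts of each measure $h_i''db$ separately. Cut $[-1/2,1/2]$ into intervals of length at most $1/\nu$ and mass at most $m=\lambda^{(n+3)/2}/N$. Altogether at most $C(M\nu+N)\le CN$ intervals are needed.

Consider an interval carrying a nonzero measure $\mu$ with barycenter $\bar b$. Choose $u<\bar b<v$ at random, with law proportional to $(v-u)d\mu(u)d\mu(v)$. Replace $\mu$ by the measure on $\{u,v\}$ with the same mass and barycenter. This is the two-point randomization familiar from Skorokhod embedding, and the new measure has expectation $\mu$. Independent choices on all intervals give a random network $g$ with at most $CN$ units.

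The univariate error from one interval vanishes outside it, because mass and barycenter are preserved. This error is bounded by $m/\nu$, its derivative is bounded by $m$, and both have mean zero. At a given $x$, at most $4M$ intervals contribute.

By Hoeffding's inequality, the $r$th moments of $|(P-g)(x)|$ and $\nu^{-1}|\nabla(P-g)(x)|$ are at most $C_r(\sqrt M\,m/\nu)^r$. Here $\sqrt M\,m/\nu\le CK^{-2}$. Integrate over $B$ and choose a realization no worse than the mean. ∎

**Lemma 5.** *In the setting of lemma 4, for every $\gamma<2$ there is a network with at most $CN$ units whose uniform error on the cube is at most $C_\gamma K^{-\gamma}$.*

*Proof.* Norms in this proof are taken on $\mathbb R^n$. Let $t=(n+3)/2$, $r>4t$ and $\delta=K^{-2}$. Multiply the error in lemma 4 by a fixed cutoff that equals $1$ on the cube and is supported in $B$. The product $E$ satisfies $\|E\|_{L^r}+\nu^{-1}\|\nabla E\|_{L^r}\le C\delta$.

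Let $\phi$ be a real even Schwartz function with $\hat\phi=1$ on $B(0,1)$ and spectrum in $B(0,2)$. Put $\phi_j(x)=(2^j\nu)^n\phi(2^j\nu x)$, $E_0=\phi_0*E$ and $E_j=(\phi_j-\phi_{j-1})*E$ for $j\ge1$. Then
$$E=\sum_{j\ge0}\phi_{j+1}*E_j,\qquad\|E_j\|_{L^r}\le C2^{-j}\delta.$$

Let $A=K^{2t/r}$ and $T_j=A\delta2^{-j/2}$. Split each $E_j$ according to whether $|E_j|\le T_j$. The small parts contribute to $E$ a function bounded by $CA\delta$. The large parts satisfy
$$\|E_j1_{\{|E_j|>T_j\}}\|_{L^2}\le T_j^{1-r/2}\|E_j\|_{L^r}^{r/2}\le CA\delta K^{-t}2^{-jr/4}.$$
Convolution with $\phi_{j+1}$ maps $L^2$ to $H^t$ with norm at most $C(2^j\nu)^t$. Since $r>4t$, the large parts contribute a function of $H^t$ norm at most $CA\delta\lambda^t$.

By (6.2), another $N\ge\lambda^n$ units approximate this function within $CA\delta$. The total error is at most $CK^{-2+2t/r}$. Take $r$ large. ∎

### 6.2 Approximation of Smooth Functions

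**Proposition 2.** *For $0<\varepsilon<1$, $\Theta_\infty(\mathcal F_s,\varepsilon)\le C\varepsilon^{-n/s}$ if $s<2n$, and $\Theta_p(\mathcal F_s,\varepsilon)\le C\varepsilon^{-1/2}$ if $s>2n$ and $p<\infty$.*

*Proof.* Extend $f\in\mathcal F_s$ with bounded $C^s$ norm. By Jackson's theorem, $f=\sum_{j\ge0}P_j$ on $B(0,1)$, where $\deg P_j\le2^j$ and $|P_j|\le C2^{-js}$. Drop the terms with $j>J$, and approximate the others with $K=2^{b(J-j)}$. The number of units and the error are at most
$$C2^{bJ}\sum_{j\le J}2^{(n-b)j}\qquad\text{and}\qquad C2^{-sJ}+C2^{-\gamma bJ}\sum_{j\le J}2^{(\gamma b-s)j},$$
where $\gamma<2$ when lemma 5 is used and $\gamma=2$ when lemma 4 is used.

If $s<2n$, use lemma 5 with $0<b<n$ and $\gamma b>s$. This gives $C2^{nJ}$ units and error $C2^{-sJ}$. If $s>2n$, use lemma 4 with $r\ge p$ and $n<b<s/2$. This gives $C2^{bJ}$ units and error $C2^{-2bJ}$. ∎

## 7 Universal-Approximation Capability

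### 7.1 Number of Linear Pieces Required

**Theorem 4 (Main theorem).** *Let $n\ge2$, $s>0$ and $1\le p\le\infty$. As $\varepsilon\to0$:*

*(a) If $s<2n$, then $\zeta_p(\mathcal F_s,\varepsilon)\asymp\varepsilon^{-n^2/s}$.*

*(b) If $s>2n$ and $p<\infty$, then $\zeta_p(\mathcal F_s,\varepsilon)\asymp\varepsilon^{-n/2}$.*

*(c) In the remaining cases, $c\,\varepsilon^{-n/2}\le\zeta_p(\mathcal F_s,\varepsilon)\le C_\eta\,\varepsilon^{-n/2-\eta}$ for every $\eta>0$.*

*In cases (a) and (b), $\Theta_p(\mathcal F_s,\varepsilon)\asymp\zeta_p(\mathcal F_s,\varepsilon)^{1/n}$, and the same networks attain both orders.*

*Proof.* The upper bounds follow from proposition 2 and (2.2). In case (c), use $\mathcal F_s\subset C\mathcal F_{s'}$ with $s'<2n$ close to $2n$.

For the lower bounds it suffices to take $p=1$. Those in (b) and (c) follow from proposition 1, since a multiple of $|x|^2$ belongs to $\mathcal F_s$.

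For (a), fix $A\ge n^2$ and apply theorem 2 to each of the $m$ windows of theorem 3. We claim that, for large $\lambda$ and $\|f_0\|_1\le\lambda^A$, with probability at least $1-me^{-c\lambda^n}$ every network satisfies
$$\|f_0+F_\lambda-g\|_1\le c\quad\Longrightarrow\quad\zeta(g)\ge c\lambda^{n^2}.\tag{7.1}$$
If $g$ has more than $\lambda^A$ knots, this follows from (2.2). Otherwise $g$ has at least $c\lambda^n$ knots in each of the $m$ windows, and theorem 3 applies.

Take $f_0=0$ and signs for which (7.1) holds. For a fixed $c_1>0$, the function $c_1\lambda^{-s}F_\lambda$ lies in $\mathcal F_s$. It needs at least $c\lambda^{n^2}$ pieces at accuracy $\varepsilon=cc_1\lambda^{-s}$. This proves (a).

The last assertion follows from these lower bounds, (2.2) and proposition 2. ∎

A single function can be difficult at all accuracies.

**Corollary 1 (Individual functions).** *If $s>0$ is not an integer, there is $f\in C^s(U)$ with $\zeta_1(\{f\},\varepsilon)\ge c\,\varepsilon^{-n^2/s}$ for all small $\varepsilon$. For integer $s$, the same holds with the bound $c\,(\varepsilon\log^2(1/\varepsilon))^{-n^2/s}$.*

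*Proof.* Let $f=\sum_{j\ge1}\alpha_jF_{2^j}$, with independent signs at all scales. Take $\alpha_j=2^{-js}$ in the first case and $\alpha_j=j^{-2}2^{-js}$ in the second. The bounds $\|F_\lambda\|_{C^k}\le C_k\lambda^k$ give $f\in C^s$. For integer $s$ this is absolute convergence. Otherwise it is the usual Hölder estimate for a lacunary series, obtained by splitting the sum at $2^{-j}\approx|x-y|$.

Condition on all scales other than $j$, and apply (7.1) with $f_0=f/\alpha_j-F_{2^j}$ and $A=n^2+s$. The failure probabilities are summable. Almost surely, therefore, accuracy $c\alpha_j$ needs at least $c2^{jn^2}$ pieces for every large $j$. Given $\varepsilon$, take the largest $j$ with $c\alpha_j\ge\varepsilon$. ∎

### 7.2 Relation between Pieces and Units

The relation $\Theta\approx\zeta^{1/n}$ can also be proved without knowing the order of either side. The proof converts networks with few pieces into networks with few units.

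**Theorem 5 (Pieces and units for Sobolev classes).** *Let $\mathcal F$ be the unit ball of $W^{s,q}(U)$, where $s\ge1$ is an integer, $1\le q\le\infty$, $1<p<\infty$ and $s>n(1/q-1/p)$. For every $\eta>0$ there is $C$ such that, for all small $\varepsilon$,*
$$\Theta_p\big(\mathcal F,C\varepsilon\log(1/\varepsilon)\big)\le C\varepsilon^{-\eta}\,\zeta_p(\mathcal F,\varepsilon)^{1/n}.$$
*Consequently,*
$$\limsup_{\varepsilon\to0}\frac{\log\zeta_p(\mathcal F,\varepsilon)}{\log(1/\varepsilon)}=n\limsup_{\varepsilon\to0}\frac{\log\Theta_p(\mathcal F,\varepsilon)}{\log(1/\varepsilon)}.$$

*Proof.* The second assertion follows from the first and (2.2). Write $Z=\zeta_p(\mathcal F,\varepsilon)$. By proposition 1, $Z\ge c\varepsilon^{-n/2}$.

**Step 1: reduction to one scale.** Extend $f\in\mathcal F$ to $\mathbb R^n$ with compact support and bounded Sobolev norm. Take a Littlewood–Paley decomposition $f=\sum_\lambda f_\lambda$ over dyadic $\lambda\ge1$. Put $t=s-n\max\{1/q-1/p,0\}>0$. Bernstein's inequalities give
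$$\|f_\lambda\|_{L^q(\mathbb R^n)}\le C\lambda^{-s},\qquad\|f_\lambda\|_p\le C\lambda^{-t},\qquad\Big\|\sum_{\lambda\le\Lambda}f_\lambda\Big\|_{C^{2n+1}}\le C\Lambda^{3n}.$$
The terms with $\lambda>C\varepsilon^{-1/t}$ contribute at most $\varepsilon/2$ and can be dropped. By proposition 2, the sum over $\lambda\le\Lambda$ can be approximated within $\varepsilon/2$ by $C\Lambda^{3n/2}\varepsilon^{-1/2}$ units.

Taking $\Lambda=C\varepsilon^{-1/t}$ shows that $Z\le\varepsilon^{-C}$. Taking $\Lambda=\varepsilon^{-\eta/(2n)}$ handles the low frequencies with at most $C\varepsilon^{-\eta}Z^{1/n}$ units. There remain $O(\log(1/\varepsilon))$ terms, all with $\lambda>\varepsilon^{-\eta/(2n)}$. It suffices to approximate each within $C\varepsilon$ by $CZ^{1/n}$ units.

Fix an integer $M\ge n+3$, independent of $\varepsilon$, such that for these terms
$$Z^{2n+6}\lambda^{-2M}\le\varepsilon.\tag{7.2}$$

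**Step 2: one copy for each window.** Let $V_1,\dots,V_m$ be the windows of theorem 3. Choose a small $\rho>0$, disjoint balls $B(x_i,3\rho)\subset U^\circ$ and unit vectors $\omega_i$ with the following property. Every hyperplane that meets $B(x_i,3\rho)$ and has normal within $2\rho$ of $\pm\omega_i$ lies in $V_i$.

An even smooth partition of unity in frequency splits $f_\lambda$ into boundedly many real Schwartz functions $u$. Each has $L^q$ norm at most $C\lambda^{-s}$ and spectrum in $\pm B(\xi_0,\rho|\xi_0|/4)$, for some $\xi_0$ with $|\xi_0|\asymp\lambda$. Fix one such $u$.

Let $h=\pi\xi_0/|\xi_0|^2$ and $\delta_hv=v-\frac12\big(v(\cdot+h)+v(\cdot-h)\big)$. The symbol $1-\cos(h\cdot\xi)$ is at least $1$ on $\pm B(\xi_0,|\xi_0|/2)$. Dividing by its $M$th power is therefore a smooth multiplier at scale $\lambda$ on the spectrum of $u$. Thus $u=\delta_h^Mv$, where $v$ has the same spectrum and $\|v\|_{W^{s,q}(\mathbb R^n)}\le C$.

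Let $T_i$ be a similarity of fixed ratio that maps $U$ into $B(x_i,\rho/2)$ and the direction of $\xi_0$ to $\omega_i$. Put $v_i=v\circ T_i^{-1}$. Using cutoffs, choose $F\in C\mathcal F$ equal to $v_i$ on $B(x_i,2\rho)$ for every $i$. There is a network $g$, written as in (2.1), with $\zeta(g)\le Z$ and $\|F-g\|_p\le C\varepsilon$.

By theorem 3, some $V_i$ contains at most $CZ^{1/n}$ knots of $g$. Fix this $i$. Let $h'$ be the image of $h$ under the linear part of $T_i$, and put $\mathcal D=\delta_{h'}^M$. Then $\mathcal Dv_i=u\circ T_i^{-1}$.

**Step 3: keeping only that window.** Let $\chi$ be a smooth even function on the sphere, equal to $1$ within distance $\rho$ of $\pm\omega_i$ and to $0$ beyond distance $2\rho$. Extend it homogeneously of degree zero. Let $\chi_0$ be a smooth function of hyperplanes, equal to $1$ on those meeting $B(x_i,2\rho)$ and supported on those meeting $B(x_i,3\rho)$. With $\omega(l)$ denoting a unit normal of $l$, define
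$$G=\mathcal D\sum_jc_j\,\chi_0(l_j)\,\chi(\omega(l_j))\operatorname{dist}(\cdot,l_j).$$
Only knots in $V_i$ contribute, so $G$ is a network with at most $CZ^{1/n}$ units. We claim that
$$\|G-\mathcal Dv_i\|_{L^p(B(x_i,\rho/2))}\le C\varepsilon.\tag{7.3}$$
Given (7.3), the network $G\circ T_i$ approximates $u$ as required.

Let $\phi$ be real, smooth and supported in $B(x_i,\rho/2)$, with $\|\phi\|_{p'}\le1$, where $1/p+1/p'=1$. Define $\Psi$ by $\hat\Psi=-|\xi|^{-2}\chi(\xi)\widehat{\mathcal D\phi}$. Mikhlin's multiplier theorem gives $\|\Delta\Psi\|_{L^{p'}(\mathbb R^n)}\le C$.

Up to a constant, $\mathcal D\phi$ is an average of translates of $(h'\cdot\nabla)^{2M}\phi$ by vectors of length at most $M|h'|$. For small $\varepsilon$ this length is at most $\rho/4$. The multiplier $|\xi|^{-2}\chi(\xi)(h'\cdot\xi)^{2M}$ has a kernel that is smooth away from the origin and homogeneous of degree $2-n-2M$. Since $|h'|\le C/\lambda$, it follows that
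$$|\partial^\alpha\Psi(x)|\le C\lambda^{-2M}(1+|x|)^{2-n-2M}\qquad(|x-x_i|\ge\rho,\ |\alpha|\le n+3).$$
Take a cutoff $w$ equal to $1$ on $B(x_i,\rho)$ and supported in $B(x_i,2\rho)$. Then
$$[(1-w)\Psi]\le C\lambda^{-2M},\qquad\|\Delta(w\Psi)\|_{p'}\le C.\tag{7.4}$$

The function $b\mapsto\int|\omega\cdot x-b|\,\mathcal D\phi(x)\,dx$ has compact support, because $\mathcal D\phi$ annihilates affine functions. Its second derivative is $2\mathcal R(\mathcal D\phi)(\omega,b)$. By (2.4), its product with $\chi(\omega)$ is $2\mathcal R\Psi(\omega,b)$. Since $\mathcal D$ is self-adjoint,
$$\int G\phi=2\sum_jc_j\chi_0(l_j)\,\mathcal R\Psi(l_j).$$

The network $g$ has at most $Z$ knots and $\|g\|_1\le C$. Apply theorem 1 to $\chi_0\mathcal R((1-w)\Psi)$, and use (2.3), (2.4), (7.2) and (7.4). This gives the first equality in
$$\int G\phi=\int g\,\Delta(w\Psi)+O(\varepsilon)=\int v_i\,\Delta(w\Psi)+O(\varepsilon)=\int v_i\,\Delta\Psi+O(\varepsilon).$$
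The other two follow from Hölder's inequality and (7.4), using $\|F-g\|_p\le C\varepsilon$ and $\|v_i\|_{L^q(\mathbb R^n)}\le C$. Finally, $\chi=1$ on the spectrum of $v_i$, so $\int v_i\Delta\Psi=\int\phi\,\mathcal Dv_i$. Duality gives (7.3). ∎

## 8 Highlights

**I. Pieces required.** Two-layer networks need the order $\varepsilon^{-n^2}$ of pieces for the $C^1$ ball. This is the $n$th power of the number used by finite elements.

**II. Location of knots.** For a random target at scale $1/\lambda$, every accurate network of polynomial size has at least a constant times $\lambda^n$ knots in any fixed window. This holds however the network was obtained, including by training.

**III. Pieces and units.** The relation $\Theta\approx\zeta^{1/n}$, which Huang (2024) computed for a grid, holds for optimal approximation. It holds up to constants in theorem 4(a) and (b), and at the level of exponents in theorem 5.

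## 9 Discussion

Theorem 4 gives the exponent $\max\{n^2/s,\,n/2\}$ for all $s$ and $p$. It gives the exact order except when $s=2n$, or when $s>2n$ and $p=\infty$. We leave two problems open.

**Problem 1.** What is the exact order of $\zeta_p(\mathcal F_s,\varepsilon)$ in these exceptional cases, including any logarithmic factors?

**Problem 2.** We have counted regions, and different regions may carry the same affine function. How many distinct affine functions must an accurate two-layer network use?
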